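# The Price of Tuning-Free Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning-free methods for asynchronous federated learning (AFL) choose their hyperparameters without knowing the problem constants. In smooth nonconvex optimization on one machine, this ignorance costs only logarithmic factors. We show that a federation is different. When each of $N$ clients has its own smoothness constant, the worst-case slowdown of the best tuning-free method relative to the best tuned method is $\widetilde\Theta(N^{1/3})$. The entire price comes from not knowing *which client has which constant*. We determine the optimal wall-clock time with and without this information, up to logarithms, for every vector of smoothness constants and every vector of client speeds. No bound on data heterogeneity is assumed. The lower bounds hold for all randomized algorithms. The matching tuning-free method, **AuditMo**, lets each client adjust its own momentum by re-examining random pairs of past models.

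## 1. Introduction

Federated learning trains one model on data held by many clients, which differ in both their data and their speed. Asynchronous protocols keep fast clients busy while slow ones finish. Their hyperparameters, however, depend on constants that a server without data cannot easily measure. Yan et al. (2025a) addressed this difficulty with AdaMasFL, which combines momentum, stored client gradients and normalized steps. Its stepsizes involve no problem constants, and its analysis assumes no heterogeneity bound.

Two issues remain. 1) **The benchmark:** converging without tuning is weaker than being as fast as a tuned method, and only the latter makes tuning unnecessary. 2) **The number of unknowns:** heterogeneous clients have different smoothness constants $L_1,\dots,L_N$. A client with a nearly flat loss should average its gradients for a long time, while one with a sharply curved loss should forget them quickly. There are thus $N$ momentum parameters to choose, and a grid over them has exponential size. Replacing every $L_i$ by a common $L$ hides this problem.

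This leads to two questions.

*(i) Can a tuning-free AFL method match the best tuned method?*

*(ii) If not, how much time must it lose, and which missing information is responsible?*

### 1.1. Main Contributions

- We answer (i) negatively and find the exact exponent. The price of being tuning-free is $\widetilde\Theta(N^{1/3})$ for equal speeds. For computation times $\tau_i$, the number $N$ is replaced by $N_{\rm eff}=(\sum_i\sqrt{\tau_i})^2/\sum_i\tau_i$ (Theorem 5.2).
- We answer (ii) for each smoothness profile separately. We determine the minimax time of algorithms that are told everything except how the constants are assigned among clients of similar speed (Theorem 5.1).
- We attain this time, up to logarithms, with one algorithm that knows only a crude range for the parameters (Theorem 4.1). It also has a guarantee under unknown, time-varying delays.

### 1.2. Related Work

Stored client gradients are used by MIFA (Gu et al., 2021) and DuDe-ASGD (Wang et al., 2024). Malenia SGD (Tyurin & Richtárik, 2023) has optimal time complexity when only the smoothness of the average loss is constrained. Ringleader ASGD (Maranjyan & Richtárik, 2025) is its asynchronous counterpart. PAdaMFed (Yan et al., 2025b), AdaMasFL and NBCLT (Pan et al., 2026) are problem-parameter-free under a common smoothness bound. Kim et al. (2024) adapt local stepsizes to each client. Client-specific batch sizes for known variances appear in Chen et al. (2026), and client-specific windows for drifting data in Dorn et al. (2026).

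Our benchmark follows the price of adaptivity of Carmon & Hinder (2024). Khaled & Jin (2024) and Attia & Koren (2024) show that tuning is free up to logarithms for nonconvex problems on one machine with light-tailed noise. We use their search-and-validate approach for our four global scalars.

The closest statistical result is due to Collier & Dalalyan (2017). They estimate the sum of $N$ noisy vectors in $\mathbb R^n$, of which $k$ have nonzero mean. Up to logarithms, they bound the risk between $nk+\min\{k^2,N\}$ and $nk+\min\{k^2,nN\}$. The latter expression reappears in our sequential problem, where we prove it necessary.

Our upper bounds build on normalized momentum (Cutkosky & Mehta, 2020). Our hard instance adapts the hidden chains, squashing and gates of Carmon et al. (2020) and Arjevani et al. (2023), and is analyzed by the classical second-moment method.

## 2. Problem Setup

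Write $\operatorname{avg}(a_i)=\frac1N\sum_i a_i$. The objective is
$$f(\theta)=\operatorname{avg}(f_i(\theta)),\qquad f_i(\theta)=\mathbb E\,F_i(\theta;\xi),\qquad f(\theta^0)-\inf f\le\Delta,$$
on a Euclidean space of arbitrary finite dimension.

**Assumption 2.1** (Client-Wise Smoothness). Each $\nabla f_i$ is $L_i$-Lipschitz.

**Assumption 2.2** (Stochastic Gradient). A query to client $i$ at $\theta$ returns $\nabla F_i(\theta;\xi)$ for a fresh independent sample. It has mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$.

**Assumption 2.3** (Bounded Delay). Client $i$ answers one query at a time, and each takes time in $[1,\tau_i]$. The sequence of durations is fixed in advance. Communication is instantaneous. We speak of *fixed speeds* if every duration equals $\tau_i$.

An algorithm is any randomized rule that assigns queries to idle clients using all answers received so far, and outputs $\widehat\theta$ by a deadline $T$. This includes methods with local steps or partial participation. It *succeeds* if $\|\nabla f(\widehat\theta)\|\le\epsilon$ with probability at least $2/3$.

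Fix $\Lambda\ge\max\{2N,\tau_{\max}\}$. A *profile* is a tuple $P=(L_1,\dots,L_N,\sigma,\Delta,\epsilon)$ with
$$L_i\in[0,\Lambda],\qquad \sigma,\Delta,\epsilon\in[1/\Lambda,\Lambda],\qquad 2\epsilon^2\le\Delta\operatorname{avg}(L_i).$$
If the last condition fails, then already $\|\nabla f(\theta^0)\|\le2\epsilon$. Tildes hide fixed powers of $\log\Lambda$, and $C$ denotes sufficiently large universal constants.

The *speed classes* are the sets $\{i:2^g\le\tau_i<2^{g+1}\}$. Let $M_i$ be the size of the class containing $i$. Define
$$T_{\rm opt}=\frac{\Delta\sigma^2}{N\epsilon^4}\operatorname{avg}\big(\sqrt{L_i\tau_i}\big)^2,\qquad T_{\rm det}=\frac{\Delta}{\epsilon^2}\operatorname{avg}(L_i\tau_i),\qquad T_{\rm one}=\tau_{\max}+\frac{\sigma^2\operatorname{avg}(\tau_i)}{N\epsilon^2},$$
and $T_{\rm tuned}=T_{\rm opt}+T_{\rm det}+T_{\rm one}$. The cost of missing client labels will be
$$T_{\rm lab}=\frac{\sigma^2}{N^2\epsilon^2}\min_{I\subseteq[N]}\Big\{\Big(\sum_{i\in I}\sqrt{\tau_i}\Big)^2+\frac{\Delta}{N\epsilon^2}\sum_{i\notin I}M_iL_i\tau_i\Big\}.$$
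The first term pays for identifying the clients in $I$. The second pays for treating the others alike within each speed class. Taking $I=[N]$ gives $T_{\rm lab}\le T_{\rm id}:=\sigma^2\operatorname{avg}(\sqrt{\tau_i})^2/\epsilon^2$.

## 3. AFL with Per-Client Momentum

### 3.1. Algorithm Design

We first give the tuned benchmark, **PerMo**.

**Algorithm 1** Server, with horizon $H$ and speed $\gamma$

1. Store the latest momentum $m_i$ of each client, and let $m=\operatorname{avg}(m_i)$.
2. Keep $\theta(t)=\theta^0$ for $t\le H$.
3. For $t\in[H,2H]$, move with velocity $-\gamma m/\|m\|$, or stay still if $m=0$.
4. Output $\theta(t)$ for a uniformly random $t\in[H,2H]$.

Since $m$ changes only on arrivals, this amounts to one normalized step per arrival.

**Algorithm 2** Client $i$, with gain $b_i$. In job $k=1,2,\dots$:

1. Read the current model $\theta_k$ and compute a stochastic gradient $g_k$ there. Let $h_k$ be the duration of the job.
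2. Set $\beta_k=\min\{1,\ 1/k+b_i\sqrt{h_k}\}$.
3. Update $m_i\leftarrow(1-\beta_k)m_i+\beta_kg_k$ and upload it.

After job $k$, the weight of $g_j$ in $m_i$ is $w_{j,k}=\beta_j\prod_{l=j+1}^k(1-\beta_l)$. These weights sum to one.

### 3.2. Theoretical Analysis of PerMo

**Theorem 3.1.** *Under Assumptions 2.1–2.3, let $\eta=\epsilon/18$ and $H\ge CT_{\rm tuned}$, and set*
$$\gamma=\frac{\Delta}{\eta H},\qquad b_i=\frac{N\eta^2\sqrt{L_i}}{\sigma^2\operatorname{avg}(\sqrt{L_j\tau_j})}.$$
*Then PerMo succeeds at time $2H$.*

The proof is in Appendix B.

## 4. Tuning-Free AFL with Audited Momentum

### 4.1. Algorithm Design

Noise cancels across clients, whereas staleness errors can all point the same way. A client must therefore detect a bias that may be much smaller than the noise in its own momentum. It does so by evaluating selected past models many times. Short, frequent audits detect large errors, and long, rare audits detect small persistent ones.

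**Algorithm 3** Audited client $i$, with parameters $\gamma,s,c,b_{i,0}>0$ and odd $R$

Define smoothness guesses and gains
$$\lambda_{i,\ell}=4^\ell\frac{s\,b_{i,0}}{\gamma\sqrt H}\quad(\ell\ge0),\qquad b_{i,\ell}=b_{i,0}+c\sqrt{\lambda_{i,\ell}}\quad(\ell\ge1).$$
Start at level $\ell=0$. Run Algorithm 2, using in each job the gain of the level held at its start. In addition, for every power of two $n\le H$, divide the jobs into consecutive blocks of length $n$. After each block:

1. Draw $k$ uniformly from the block. Draw $j<k$ with probability $w_{j,k-1}$, or take $j=1$ if $k=1$.
2. In each of the next $n$ jobs, compute $R$ fresh gradients at each of $\theta_k$ and $\theta_j$.
3. Form $R$ independent averages of $n$ gradient differences. Let $\widehat D$ be the median of their norms.
4. If $\widehat D>\lambda_{i,\ell}\|\theta_k-\theta_j\|+3s/\sqrt n$ for the current level $\ell$, increase $\ell$ by one.

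Audits that finish together are processed one after another. The remaining parameters are shared by all clients and can be searched.

**Algorithm 4** AuditMo, with inputs $T$ and $\Lambda$

1. Set $H=T/5$ and $\Xi=\Lambda T$. Let $R$ be the least odd integer above $C\log\Xi$.
2. During time $H$, let each client time one gradient. From these times $\widehat\tau_i$, compute class sizes $\widehat M_i$.
3. During time $2H$, run Algorithms 1 and 3 for all $\gamma,s,c,b$ that are powers of two in $[\Xi^{-C},\Xi^C]$. Use $b_{i,0}=b/r_i$, once with $r_i\equiv1$ and once with $r_i=\widehat M_i\sqrt{\widehat\tau_i}$. Each client job bundles one job of every run.
4. During the remaining time, let each job evaluate $R$ fresh gradients at every run's output. Average within clients and then across clients, obtaining $R$ independent estimates of each $\nabla f$. Return the output whose estimates have the smallest median norm.

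### 4.2. Theoretical Analysis of AuditMo

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for every profile, AuditMo succeeds at every deadline*
$$T\ge C(\log\Lambda)^C\big(T_{\rm tuned}+T_{\rm opt}^{2/3}T_{\rm id}^{1/3}\big).$$
*With fixed speeds, it also succeeds at every $T\ge C(\log\Lambda)^C(T_{\rm tuned}+T_{\rm lab})$.*

Here and below, $\log$ has base two. The proof is in Appendix C.

## 5. The Price of Being Tuning-Free

In this section speeds are fixed and known. Let $T^\star(P)$ be the infimum of the deadlines at which some algorithm succeeds on all instances with profile $P$. Define the *unlabeled* time $T^\star_{\rm unl}(P)$ in the same way, but require success for all permutations of $(L_i)$ within speed classes. In both definitions the algorithm may depend on $P$.

**Theorem 5.1.** *For every profile and all speeds,*
$$T^\star(P)=\widetilde\Theta(T_{\rm tuned}),\qquad T^\star_{\rm unl}(P)=\widetilde\Theta(T_{\rm tuned}+T_{\rm lab}).$$

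Up to logarithms, AuditMo is therefore as fast as any algorithm that lacks only the labels.

Now let $\mathcal A$ be an algorithm that is given the deadline, the speeds and $\Lambda$, but not $P$. Let $T_{\mathcal A}(P)$ be the infimum of $T_0$ such that $\mathcal A$ succeeds on profile $P$ at all deadlines $T\ge T_0$.

**Theorem 5.2.** *For all speeds,*
$$\inf_{\mathcal A}\sup_P\frac{T_{\mathcal A}(P)}{T^\star(P)}=\widetilde\Theta\big(N_{\rm eff}^{1/3}\big).$$
*For unit speeds and $\Lambda=N^{O(1)}$, this is $N^{1/3}$ up to powers of $\log N$.*

The proofs are in Appendix D. An example explains the exponent. Take unit speeds and $\sigma\ge N\epsilon$. Let $k$ clients have constant $L$ and the others have constant zero. Then $n=kL\Delta/(N\epsilon^2)$ is the number of gradient steps needed. In time units of $\sigma^2/(N\epsilon)^2$, and up to logarithms,
$$T^\star\asymp N+nk,\qquad T^\star_{\rm unl}\asymp N+nk+\min\{k^2,nN\}.$$
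A step costs $k$ if the curved clients are known and $N$ otherwise. Identifying them costs $k^2$, because each carries only a $1/k$ share of the signal. At $k=N^{2/3}$ and $n\asymp N^{1/3}$, the two times are $N$ and $N^{4/3}$.

The price arises in large federations with unequal curvature. If all $L_i$ are equal, taking $I=\emptyset$ gives $T_{\rm lab}=O(T_{\rm opt})$. If the federation is fixed and $\epsilon$ is small enough, then $T_{\rm lab}\le T_{\rm id}\le T_{\rm opt}$. In both cases tuning is free up to logarithms.

## 6. Comparisons with Existing AFL Methods

Let $\bar L=\operatorname{avg}(L_i)$ and $L_{1/2}=\operatorname{avg}(\sqrt{L_i})^2$, so that $\bar L/N\le L_{1/2}\le\bar L$.

Table 1: Noise-dependent time for unit speeds. Logarithms are omitted.

| Method | Required knowledge | Time |
|---|---|---|
| AdaMasFL (full participation, one local step, leading term) | none | $\frac{(\Delta+L_{\max}+\sigma)^4}{N\epsilon^4}$ |
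| Malenia SGD | global constants | $\frac{\bar L\Delta\sigma^2}{N\epsilon^4}$ |
| PerMo | the full profile | $\frac{L_{1/2}\Delta\sigma^2}{N\epsilon^4}+\frac{\sigma^2}{N\epsilon^2}$ |
| AuditMo | the range $\Lambda$ | PerMo's time $+\ \frac{\sigma^2}{\epsilon^2}\big(\frac{L_{1/2}\Delta}{N\epsilon^2}\big)^{2/3}$ |

For general speeds, the guarantee of Malenia SGD on a profile is $\bar L\Delta T_{\rm one}/\epsilon^2$. By Cauchy–Schwarz and $M_i\tau_i\le2\sum_j\tau_j$, the time $T_{\rm tuned}+T_{\rm lab}$ never exceeds this by more than a constant factor. In the example above it is smaller by a factor of order $N$ when $k=1$ and $n\ge N$. Malenia SGD can still be faster on particular instances whose client curvatures cancel in the average.

## 7. Conclusions

With client-specific smoothness, tuning-free AFL has a polynomial price. This price is the cost of finding the curved clients, and audited momentum pays no more than that, up to logarithms. The results are theoretical, and we have not optimized the logarithmic factors or the memory used for past models. We also kept a common variance bound. The exact price against a tuner who knows client-specific variances remains open.

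## A. Technical Lemmas

**Lemma A.1.** *Let an odd number $R$ of independent estimates of a vector $v$ each have mean squared error at most $a^2/4$. The median of their norms is within $a$ of $\|v\|$, except with probability $e^{-R/8}$.*

*Proof.* Each estimate is more than $a$ from $v$ with probability at most $1/4$. Apply Hoeffding's inequality to the number of such estimates. ∎

Suppose $s\ge\sigma$. By Lemma A.1, an audit returns a value within $3s/\sqrt n$ of $\|\nabla f_i(\theta_k)-\nabla f_i(\theta_j)\|$, except with probability $e^{-R/8}$. In an *idealized run*, we project every audit value onto this interval. At most $4NH$ audits finish by time $2H$, so the real and idealized runs coincide except with probability $4NHe^{-R/8}$.

**Lemma A.2** (One run). *Suppose the jobs of client $i$ have deterministic durations in $[1,\bar h_i]$, where $\bar h_i\le H$. Then*
$$\mathbb E\|\nabla f(\widehat\theta)\|\le\frac{\Delta}{\gamma H}+2\operatorname{avg}(B_i)+2\sqrt{\frac{\sigma^2}{N}\operatorname{avg}(V_i)}.\tag{1}$$
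*For PerMo, with the convention $0/0=0$,*
$$B_i=2\gamma L_i\bar h_i+\gamma L_i\sqrt{\bar h_i}/b_i,\qquad V_i=2\bar h_i/H+b_i\sqrt{\bar h_i}.$$
*For an idealized audited run with $s\ge\sigma$, let $J_i=\#\{\ell\ge0:\lambda_{i,\ell}<L_i\}$. Then*
$$B_i=27(1+J_i)\Big[\gamma L_i\bar h_i+\sqrt{\bar h_i}\min\Big\{\frac{\gamma L_i}{b_{i,0}},\frac{s}{\sqrt H}\Big\}\Big]+\frac{\gamma\sqrt{L_i\bar h_i}}{c},$$
$$V_i=(1+J_i)\big(2\bar h_i/H+b_{i,0}\sqrt{\bar h_i}\big)+4c\sqrt{L_i\bar h_i}.$$

*Proof.* For almost every $t\in[H,2H]$,
$$\tfrac{d}{dt}f(\theta(t))\le-\gamma\|\nabla f(\theta(t))\|+2\gamma\|m(t)-\nabla f(\theta(t))\|.$$
After integration, it remains to bound the time average of $\mathbb E\|m-\nabla f\|$.

Fix a client and drop its index from the constants. For the analysis, freeze $\theta$ after time $2H$ and let the client continue. Let $\ell_k$ be the level used in job $k$. An idealized audit raises level $\ell$ only if $\lambda_\ell<L$, so $\ell_k\le J$. PerMo is the case $J=0$ and $\lambda_0=L$.

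If $t\in[H,2H]$ falls in job $k$, then $k-1\ge\lfloor H/\bar h\rfloor\ge H/(2\bar h)$. With $\zeta_j=g_j-\nabla f_i(\theta_j)$, write $m_i(t)-\nabla f_i(\theta(t))=e(t)+\nu(t)$, where
$$e(t)=\sum_{j<k}w_{j,k-1}\big(\nabla f_i(\theta_j)-\nabla f_i(\theta(t))\big),\qquad \nu(t)=\sum_{j<k}w_{j,k-1}\zeta_j.$$

**Step 1: bias explained by the current guess.** Define
$$\kappa_k=\min\{\lambda_{\ell_k},L\},\qquad \delta_k=\sum_{j<k}w_{j,k-1}\|\theta_k-\theta_j\|,$$
$$X_{kj}=\big(\|\nabla f_i(\theta_k)-\nabla f_i(\theta_j)\|-\kappa_k\|\theta_k-\theta_j\|\big)_+.$$
Then
$$\|e(t)\|\le\gamma L\bar h+\kappa_k\delta_k+\sum_{j<k}w_{j,k-1}X_{kj}.\tag{2}$$
We have $\delta_1=0$ and $\delta_{k+1}\le(1-\beta_k)\delta_k+\|\theta_{k+1}-\theta_k\|$. Hence $\sum_k\beta_k\delta_k\le\gamma H$. Since $h_k/\beta_k\le\bar h+\sqrt{\bar h}/b_{\ell_k}$,
$$\frac1H\sum_kh_k\kappa_k\delta_k\le\gamma L\bar h+\sqrt{\bar h}\,\max_\ell\frac{\gamma\min\{\lambda_\ell,L\}}{b_\ell}.\tag{3}$$
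In an audited run, the last fraction equals $\min\{\gamma L/b_0,s/\sqrt H\}$ for $\ell=0$. It is at most $\gamma\sqrt L/c$ for $\ell\ge1$.

**Step 2: unexplained bias.** At level $J$, all $X_{kj}$ vanish. Fix $\ell<J$. Let $h'_k$ be the length of the part of job $k$ inside $[H,2H]$, and put
$$\Phi(x)=\mathbb E\sum_kh'_k\mathbf 1\{\ell_k=\ell\}\sum_{j<k}w_{j,k-1}\mathbf 1\{X_{kj}>x\}\le H.$$
Let $n$ be the least power of two with $6s/\sqrt n\le x$. We claim that $\Phi(x)\le2n\bar h$. This is immediate if $n>H$.

Otherwise, consider the audits with block length $n$. Call a drawn pair a *hit* if $\ell_k=\ell$ and $X_{kj}>x$. Let $\phi_q$ be the conditional probability of a hit after block $q$, given everything before that draw. Then $\Phi(x)\le n\bar h\,\mathbb E\sum_q\phi_q$. If $q^*$ is the first block with a hit, then
$$\mathbb E\sum_{q\le q^*}\phi_q=\Pr(q^*<\infty)\le1.$$
The audit of a hit raises the level, unless the client has already left level $\ell$. Thus $\phi_q=0$ for $q\ge q^*+2$. Since $\phi_{q^*+1}\le1$, the claim follows.

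Because $n\le\max\{1,72s^2/x^2\}$, we obtain $\Phi(x)\le2\bar h+\min\{H,144s^2\bar h/x^2\}$. Also $\Phi(x)=0$ for $x\ge\gamma LH$. Level $\ell$ therefore contributes at most
$$\frac1H\int_0^\infty\Phi(x)\,dx\le2\gamma L\bar h+24s\sqrt{\bar h/H}\tag{4}$$
to the expected time average of the last term in (2).

**Step 3: noise with predictable weights.** The weight of $\zeta_j$ depends on later level changes, which may depend on $\zeta_j$. We first remove this dependence. Let $\beta_k^\ell$ and $w^\ell_{j,k}$ be the deterministic coefficients of Algorithm 2 with constant gain $b_\ell$, and define
$$\nu^\ell(t)=\sum_{j<k}\mathbf 1\{\ell_j=\ell\}\,w^\ell_{j,k-1}\zeta_j.$$
Put $\bar\beta_\ell=\min\{1,b_\ell\sqrt{\bar h}\}$. Since $\beta^\ell_l\ge1/l$,
$$w^\ell_{j,k-1}\le\Big(\frac1j+\bar\beta_\ell\Big)\frac{j}{k-1}\le\frac{2\bar h}{H}+\bar\beta_\ell=:V^\ell.$$
The weights sum to one, so their squares sum to at most $V^\ell$.

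Order the jobs of all clients by starting time. Both $\theta_j$ and $\ell_j$ are determined when job $j$ starts, so the weighted noises are martingale differences. Therefore
$$\mathbb E\|\nu^\ell(t)\|^2\le\sigma^2V^\ell,\qquad \mathbb E\Big\|\operatorname{avg}\Big(\sum_\ell\nu_i^\ell(t)\Big)\Big\|^2\le\frac{\sigma^2}N\operatorname{avg}\Big(\sum_{\ell\le J_i}V_i^\ell\Big).\tag{5}$$
The last sum is at most $V_i$, because $\sum_{\ell=1}^J\sqrt{\lambda_\ell}\le4\sqrt L$.

**Step 4: the effect of level changes.** Gains only increase. The contribution to $\nu(t)$ of the samples drawn at level $\ell$ is therefore $\nu^\ell(t)$ times a scalar in $[0,1]$. This scalar equals one until the time $t^\ell$ at which the level is left. Hence
$$\Big\|\nu(t)-\sum_\ell\nu^\ell(t)\Big\|\le\sum_{\ell<J}\mathbf 1\{t\ge t^\ell\}\|\nu^\ell(t)\|.$$
On $\mathcal T=[H,2H]\cap[t^\ell,\infty)$, the function $y(t)=\|\nu^\ell(t)\|$ is multiplied by $1-\beta_k^\ell$ at the end of each job. Since $h_k\le(\bar h/\bar\beta_\ell)\beta_k^\ell$, telescoping gives
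$$\int_t^{2H}y\le Wy(t)\quad(t\in\mathcal T),\qquad W=\min\{H,\bar h/\bar\beta_\ell\}.$$
It follows that $(\int_{\mathcal T}y)^2=2\int_{\mathcal T}y(t)\big(\int_t^{2H}y\big)dt\le2W\int_H^{2H}\|\nu^\ell\|^2$. By (5) and $WV^\ell\le3\bar h$,
$$\frac1H\,\mathbb E\int_{\mathcal T}y\le\sigma\sqrt{6\bar h/H}.\tag{6}$$
Combining (2), (3) and (5) with $J$ copies of (4) and (6) proves (1). ∎

We next construct the hard function. Fix a $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Gamma'>0$ on $(0,1)$. Let $u_1,\dots,u_n\in\mathbb R^{d_0}$ be unit vectors. For $x,v\in(\mathbb R^{d_0})^n$, define
$$\rho(x_j)=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad y_j=\langle u_j,\rho(x_j)\rangle,\qquad y_0=1,$$
$$\Theta_j=\Gamma(8y_{j-1}-3)\Big[1-\Gamma\Big(\sum_{l\ge j}\Gamma(8y_l-2)\Big)\Big],$$
$$G(x;v)=-\sum_j\Theta_j\langle v_j,\rho(x_j)\rangle,\qquad \Psi(x)=\sum_j\Big[\tfrac12\sqrt{1+\|x_j\|^2}-A\,\Gamma(2y_j-\tfrac14)\Big].$$

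**Lemma A.3** (The chain). *There are universal constants $A$ and $C_1$ such that the following hold.*

1. *At each $x$, at most one $\Theta_j$ is nonzero; call this index active. The gradient $\nabla G(x;v)$ depends on $v$ only through the active block $v_j$ and has norm at most $C_1\|v_j\|$. It vanishes if no index is active.*
2. *Both $\Psi$ and $G(\cdot;u)$ are $C_1$-smooth. Their sum has optimality gap at most $C_1n$ at $0$.*
3. *If $y_l\le1/8$ for all $l\ge j$, then any active index is at most $j$. Moreover, $\nabla\Psi(x)$ and $\nabla G(x;v)$ are unchanged when $u_j,\dots,u_n$ are replaced by zero, with $v$ held fixed.*
4. *If $y_n\le1/8$, then $\|\nabla\Psi(x)+\nabla G(x;u)\|\ge1/6$.*

*Proof.* If $\Theta_{j'}\ne0$, then $y_{j'-1}>3/8$, which forces $\Theta_j=0$ for all $j<j'$. Since $\Gamma$ is flat at $0$ and $1$, all derivatives of a gate vanish wherever the gate does.

The function $\psi(y)=\Gamma(8y-2)$ is nonnegative with bounded second derivative, so $\psi'^2\le C\psi$. Thus $\sum_{l\ge j}\psi(y_l)$ has bounded gradient wherever it is below one. Its Hessian is diagonal and bounded. Each gate therefore has universally bounded gradient and Hessian in $y$. The maps $x\mapsto\rho$ and $x\mapsto y$ act blockwise with bounded first and second derivatives. This proves item 1 and smoothness. The sum $\Psi+G(\cdot;u)$ equals $n/2$ at $0$ and is always at least $n/2-An-1$, which completes item 2.

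Item 3 holds because $\Gamma(2y-\frac14)$, $\Gamma(8y-2)$ and $\Gamma(8y-3)$ vanish with their derivatives for $y\le1/8$.

For item 4, let $\varphi(y)=-A\sum_j\Gamma(2y_j-\frac14)-\sum_j\Theta_jy_j$. We first find $j$ with $y_j\le1/2$ and $\partial_j\varphi\le-1$. If some $y_j\in[1/4,1/2]$, it qualifies once $A$ is large, since $\sum_l\Theta_ly_l$ has bounded gradient. Otherwise all gates are locally constant. Let $j-1<n$ be the last index with $y_{j-1}>1/2$. Then $\Theta_j=1$ and $y_j<1/4$, so $j$ qualifies.

For this block, write $\rho=\rho(x_j)$, $y=y_j$, $\kappa=\sqrt{1-\|\rho\|^2}$ and $a=-\partial_j\varphi\ge1$. The block gradient is $g=\frac12\rho-a\kappa(u_j-y\rho)$, and
$$-\langle g,u_j\rangle=a\kappa(1-y^2)-\tfrac y2,\qquad \langle g,\rho\rangle=\tfrac12(1-\kappa^2)-a\kappa^3y.$$
If $y\le-1/2$, the first expression is at least $1/4$. If $|y|\le1/2$ and $\kappa^2\ge(1-y^2)/2$, it is at least $\frac34\sqrt{3/8}-\frac14>\frac16$. In the remaining case, $q=\kappa^2y/(1-y^2)$ satisfies $|q|\le1/4$, and
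$$\langle g,\rho-qu_j\rangle=\tfrac12\Big(1-\frac{\kappa^2}{1-y^2}\Big)\ge\tfrac14.$$
Hence $\|g\|\ge1/5$ in that case. ∎

**Lemma A.4** (Hidden clients). *There is a universal $C_0$ with the following property. Assume fixed speeds, and let $\mathcal C$ be a set of $M$ clients with $\tau_i\ge\tau$. Let $1\le k\le M$ and $n\ge1$ be integers, and let $L\ge C_0Nn\epsilon^2/(k\Delta)$. Put*
$$t_0=\frac{\tau\sigma^2}{N^2\epsilon^2},\qquad d_0=\big\lceil C_0\log\big(Mn(2+T/\tau)\big)\big\rceil.$$
*Suppose one of the following holds:*

- *(a) $C_0d_0T\le t_0\min\{nM,k^2\}$;*
- *(b) $k=M$, and either $C_0d_0T\le t_0nM$ or $T<n\tau$.*

*Consider the instances with gap at most $\Delta$ and variance at most $\sigma^2$ in which at most $2k$ losses are nonzero, all of them $L$-smooth and held by clients in $\mathcal C$. No algorithm with deadline $T$ succeeds on all of them.*

*Proof.* **The instance.** Draw the $u_j$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Draw independent $z_i\sim\mathrm{Bernoulli}(p)$ for $i\in\mathcal C$, where $p=k/M$. Fix a set $\mathcal K\subseteq\mathcal C$ of size $k$, and let
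$$\alpha=\frac{\Delta}{7C_1n\epsilon},\qquad \mu=\frac{7C_1N\epsilon\sqrt{d_0}}{k\sigma}.$$
Take $\theta^0=0$ and $F_i=0$ outside $\mathcal C$. For $i\in\mathcal C$ and standard Gaussian $\xi$, set
$$F_i(\theta;\xi)=\frac{7N\epsilon\alpha}{k}\Big[\mathbf 1\{i\in\mathcal K\}\Psi(\theta/\alpha)+G\big(\theta/\alpha;\,z_iu+\xi/\mu\big)\Big].$$
Since $G$ is linear in $v$, Lemma A.3 shows that the gradients are unbiased with variance at most $\sigma^2$. Each $f_i$ has smoothness at most $98C_1^2Nn\epsilon^2/(k\Delta)\le L$.

If $\sum_iz_i=k$, then $f(\theta)=7\epsilon\alpha\,(\Psi+G(\cdot;u))(\theta/\alpha)$, and the instance is of the stated form. Every point with $y_n\le1/8$ then has gradient norm at least $7\epsilon/6$. We first work without conditioning on $\sum_iz_i$.

Let $K=\lfloor T/\tau\rfloor$ and $K_1=\lfloor T/(n\tau)\rfloor$. Since $\mu^2=49C_1^2d_0\tau/(k^2t_0)$, either hypothesis gives
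$$K_1\mu^2\le1,\qquad Mp^2K_1\mu^2\le1,\qquad\text{and}\qquad p=1\ \text{ or }\ K\mu^2\le1.\tag{7}$$

**Reduction to nonadaptive data.** Split the time into $n$ equal stages. Let $E_j$ be the event that every query issued to $\mathcal C$ during stage $j$ has $y_l\le1/8$ for all $l\ge j$. Count the output as a query of stage $n$. We bound the probability that $E_j$ is the first of these events to fail.

An answer of client $i$ depends on $(z_i,\xi)$ only through $\mu z_iu_l+\xi_l$, where $l$ is the active index. Given $(u,z)$, prepare independent data
$$Z_i\sim\mathcal N(\mu z_i,1)^{\otimes K},\qquad Y_i\sim\mathcal N(\mu z_iu_j,I)^{\otimes K_1}.$$
Generate the answers as they arrive:

- If $l<j$, use the next entry of $Z_i$ for the component along $u_l$, and fresh Gaussian noise orthogonal to $u_l$.
- For the client's first $K_1$ answers with $l=j$, use the entries of $Y_i$.
- Generate all other answers afresh.

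This produces the correct law of the run.

Now simulate the algorithm through stage $j$ with the same data and randomness, but evaluate $\Psi$ and the gates as if $u_j=\dots=u_n=0$. Stop if some $Y_i$ runs out. The simulation uses only $u_{<j}$, $Z$, $Y$ and independent randomness.

Suppose $E_1,\dots,E_{j-1}$ hold and $E_j$ fails. By item 3 of Lemma A.3, no query from an earlier stage has active index $j$. Each client can start and finish at most $K_1$ queries within stage $j$, so the data do not run out. Again by item 3, the simulation agrees with the real run up to and including the first offending query. Thus the following event $\mathcal B$ occurs: some simulated query has $\langle u_l,\rho(x_l)\rangle>1/8$ for some $l\ge j$.

**Second moment.** Let $\Pr_0$ be the law under which $Y$ is replaced by independent standard Gaussians. Under $\Pr_0$, the simulation is independent of $u_j,\dots,u_n$. Hoeffding's inequality and a union bound give
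$$\Pr\nolimits_0(\mathcal B)\le M(K+2)\,n\,e^{-d_0/128}.$$
The likelihood ratio of the true law of $(u,Z,Y)$ to $\Pr_0$ is $\prod_i(1-\pi_i+\pi_i\mathcal R_i)$. Here $\pi_i=\Pr(z_i=1\mid Z_i)$, and $\mathcal R_i$ is the Gaussian likelihood ratio of $Y_i$ for the mean $\mu u_j$. Given $(u,Z)$, under $\Pr_0$ the $\mathcal R_i$ are independent with mean one and variance $e^{K_1\mu^2}-1\le2K_1\mu^2$.

Let $\phi_0$ and $\phi_1$ be the two conditional densities of $Z_i$. Convexity of $x\mapsto1/x$ and (7) give
$$\mathbb E\pi_i^2=\int\frac{p^2\phi_1^2}{p\phi_1+(1-p)\phi_0}\le p^2\big(p+(1-p)e^{K\mu^2}\big)\le ep^2.$$
The $Z_i$ are independent, so the likelihood ratio has second moment at most
$$(1+2ep^2K_1\mu^2)^M\le e^{2e}<256.$$
By Cauchy–Schwarz, $\Pr(\mathcal B)\le16\sqrt{\Pr_0(\mathcal B)}$. Summing over $j$ and using the definition of $d_0$, some $E_j$ fails with probability at most $1/(2M+2)$.

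Finally, $k$ is a mode of the binomial variable $\sum_iz_i$, so $\Pr(\sum_iz_i=k)\ge1/(M+1)$. Conditioned on this event, $E_n$ holds with probability at least $1/2$. Hence the algorithm fails with probability at least $1/2$ on some fixed instance of the stated form. ∎

## B. Proof of Theorem 3.1

Apply Lemma A.2 with $\bar h_i=\tau_i$. The parameter choices give $\Delta/(\gamma H)=\eta$ and
$$\operatorname{avg}(B_i)=\frac{2\Delta\operatorname{avg}(L_i\tau_i)}{\eta H}+\frac{\Delta\sigma^2\operatorname{avg}(\sqrt{L_i\tau_i})^2}{N\eta^3H}\le\eta,$$
$$\frac{\sigma^2}N\operatorname{avg}(V_i)=\frac{2\sigma^2\operatorname{avg}(\tau_i)}{NH}+\eta^2\le2\eta^2.$$
Thus $\mathbb E\|\nabla f(\widehat\theta)\|\le6\eta=\epsilon/3$. Markov's inequality completes the proof. ∎

## C. Proof of Theorem 4.1

Every job contains a deterministic number of gradients, at most $Q=O(\log^6\Xi)$. We may therefore take $\bar h_i=Q\tau_i$. At all grid points, $1+J_i\le\bar J$ for some $\bar J=O(\log\Xi)$.

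Fix one of the two weight vectors $r$ and a set $I\subseteq[N]$. Let $\eta$ be a small universal multiple of $\epsilon$. Consider the run whose parameters $s,\gamma,c,b$ are obtained by rounding
$$\sigma,\qquad\frac{\Delta}{\eta H},\qquad\frac{N\eta^2}{\sigma^2\operatorname{avg}(\sqrt{L_i\bar h_i})},\qquad\frac{N\eta^2}{\bar J\sigma^2\operatorname{avg}(\sqrt{\bar h_i}/r_i)}$$
up to powers of two. The bounds defining a profile place these values in the grid.

In Lemma A.2, bound the minimum in $B_i$ by $s/\sqrt H$ for $i\in I$, and by $\gamma L_ir_i/b$ otherwise. Every term of (1) is then $O(\eta)$, provided that
$$H\ge C(\log\Xi)^C\big(T_{\rm tuned}+U_r(I)\big),\tag{8}$$
where
$$U_r(I)=\frac{\sigma^2}{\epsilon^2}\operatorname{avg}\big(\mathbf 1_{i\in I}\sqrt{\tau_i}\big)^2+\frac{\Delta\sigma^2}{N\epsilon^4}\operatorname{avg}\Big(\frac{\sqrt{\tau_i}}{r_i}\Big)\operatorname{avg}\big(\mathbf 1_{i\notin I}L_ir_i\sqrt{\tau_i}\big).$$
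For small enough $\eta/\epsilon$, the idealized run has expected gradient norm at most $\epsilon/30$. It differs from the real run with probability at most $0.1$. So, with probability at least $0.8$, some candidate has gradient norm at most $\epsilon/3$.

During validation, client $i$ completes at least $H/(2\bar h_i)$ jobs. By (8), each gradient estimate has mean squared error at most $2\sigma^2\operatorname{avg}(\bar h_i)/(NH)\le\epsilon^2/36$. By Lemma A.1, all median norms are accurate to $\epsilon/3$ with probability at least $0.9$. The selected candidate therefore has gradient norm at most $\epsilon$ with probability at least $0.7$.

It remains to bound $U_r$. With fixed speeds and $r_i=M_i\sqrt{\tau_i}$, the quantity $N\operatorname{avg}(\sqrt{\tau_i}/r_i)$ is the number of nonempty speed classes. Hence $\min_IU_r(I)=O(\log\Lambda)\,T_{\rm lab}$.

For $r_i\equiv1$, take $I=\{i:L_i>\lambda\}$, and let $z=\sigma^2\operatorname{avg}(\sqrt{L_i\tau_i})^2/(\epsilon^2\lambda)$. Using $\mathbf 1_{i\in I}\le\sqrt{L_i/\lambda}$ and $\mathbf 1_{i\notin I}L_i\le\sqrt{\lambda L_i}$, we get
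$$U_r(I)\le z+T_{\rm opt}\sqrt{T_{\rm id}/z}.$$
Choose $\lambda$ so that $z=T_{\rm opt}^{2/3}T_{\rm id}^{1/3}$. The right side then equals $2z$.

All these times are $\Lambda^{O(1)}$. Condition (8) therefore holds at every deadline stated in the theorem, after enlarging the constant. ∎

## D. Proofs of Theorems 5.1 and 5.2

### D.1. Proof of Theorem 5.1

A permutation within speed classes changes $T_{\rm tuned}$ and $T_{\rm lab}$ by at most a factor of two. The upper bounds thus follow from Theorems 3.1 and 4.1. In the lower bounds, all relevant deadlines and chain lengths are $\Lambda^{O(1)}$, so $d_0=O(\log\Lambda)$ in Lemma A.4.

**The term $T_{\rm one}$.** On $\mathbb R$, take $\theta^0=0$ and
$$F_i^\pm(\theta;\xi)=\tfrac12L_i\theta^2\pm a_i\theta+\sigma\xi\theta,\qquad \xi\sim\mathcal N(0,1),\qquad \operatorname{avg}(a_i)=2\epsilon.$$
Both instances have gap $2\epsilon^2/\operatorname{avg}(L_i)\le\Delta$, and no point is $\epsilon$-stationary for both. Success on both requires their transcripts to have total variation distance at least $1/3$.

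Concentrating $a$ on the slowest client gives $T^\star\ge\tau_{\max}$. With $a_i=2\epsilon\tau_i/\operatorname{avg}(\tau_j)$, the Kullback–Leibler divergence between the transcripts is at most
$$\sum_i\frac{T}{\tau_i}\frac{2a_i^2}{\sigma^2}=\frac{8TN\epsilon^2}{\sigma^2\operatorname{avg}(\tau_i)}.$$
Pinsker's inequality now gives $T^\star=\Omega(T_{\rm one})$.

**The terms $T_{\rm det}$ and $T_{\rm opt}$.** Clients with $L_i\le\epsilon^2/\Delta$ contribute at most $T_{\rm one}$ to $T_{\rm det}$, and at most $\sqrt{T_{\rm one}}$ to $\sqrt{T_{\rm opt}}$. Divide the others into $O(\log^2\Lambda)$ groups with $L_i\in[L,2L)$ and $\tau_i\in[\tau,2\tau)$.

For a group of size $M$, put $x=ML\Delta/(N\epsilon^2)$. The group contributes at most $4x\tau$ to $T_{\rm det}$ and at most $2\sqrt{xMt_0}$ to $\sqrt{T_{\rm opt}}$. If $x<C_0$, then $x(\tau+Mt_0)\le C_0T_{\rm one}$. Otherwise, Lemma A.4(b) with $n=\lfloor x/C_0\rfloor$ gives $T^\star=\widetilde\Omega(x(\tau+Mt_0))$. Summing over groups proves $T^\star=\widetilde\Omega(T_{\rm tuned})$.

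**The term $T_{\rm lab}$.** Consider speed class $g$, of size $M$. Let $t_g=2^g\sigma^2/(N\epsilon)^2$, and sort its constants as $L_{(1)}\ge\dots\ge L_{(M)}$. Define
$$x_j=\frac{jL_{(j)}\Delta}{N\epsilon^2},\qquad S_g=\max_j\min\{j^2,Mx_j\}.$$
We claim that $T^\star_{\rm unl}=\widetilde\Omega(t_gS_g)$. Let $j$ attain the maximum. If $j=1$ or $x_j<3C_0$, then $t_gS_g=O(T_{\rm one})$, and the claim follows from $T^\star_{\rm unl}\ge T^\star$. Otherwise, apply Lemma A.4(a) with
$$L=L_{(j)},\qquad k=\lfloor j/2\rfloor\ge j/3,\qquad n=\lfloor x_j/(3C_0)\rfloor.$$
Every resulting instance has at most $j$ nonzero losses, each $L_{(j)}$-smooth. It therefore satisfies some permutation of the profile within this class, which proves the claim.

Let $I$ contain the $\lfloor\sqrt{S_g}\rfloor$ clients with the largest constants in each class. For $j>\sqrt{S_g}$ we have $Mx_j\le S_g$, so
$$\frac{M\Delta}{N\epsilon^2}\sum_{j>\sqrt{S_g}}L_{(j)}=\sum_{j>\sqrt{S_g}}\frac{Mx_j}{j}\le(1+\ln N)S_g.$$
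Consequently,
$$T_{\rm lab}\le2\Big(\sum_g\sqrt{t_gS_g}\Big)^2+2(1+\ln N)\sum_gt_gS_g=\widetilde O(T^\star_{\rm unl}).\qquad\blacksquare$$

### D.2. Proof of Theorem 5.2

Since $T_{\rm id}\le N_{\rm eff}T_{\rm one}$, we have $T_{\rm opt}^{2/3}T_{\rm id}^{1/3}\le N_{\rm eff}^{1/3}T_{\rm tuned}$. Theorems 4.1 and 5.1 give the upper bound.

For the lower bound, choose the speed class $[\tau,2\tau)$ that maximizes $M\sqrt\tau$, where $M$ is its size. Put $\Sigma=\sum_i\tau_i/\tau\ge M$. There are $O(\log\Lambda)$ classes, so $N_{\rm eff}=\widetilde O(M^2/\Sigma)$. If $M^2\le\Sigma$, it suffices to note that the price is at least one.

Otherwise, let $k=\lceil(M\Sigma)^{1/3}\rceil\le M$. Take $\epsilon=\Delta=1$ and $\sigma=N$. Give $k$ clients of this class the constant $2Nk/M$, and give all other clients the constant zero. This is a valid profile because $k^2\ge M$ and $2Nk/M\le\Lambda$. For every placement of the $k$ clients,
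$$T_{\rm tuned}\le\frac{4k^3\tau}{M}+\frac{4k^2\tau}{M}+2\Sigma\tau=O(\Sigma\tau).$$
Every set $I$ either contains or omits at least half of these clients, so $T_{\rm lab}\ge k^2\tau/4$.

By Theorem 3.1, an algorithm with worst-case ratio $\varrho$ succeeds on all placements at a common deadline $O(\varrho\Sigma\tau)$. Theorem 5.1 therefore forces
$$\varrho=\widetilde\Omega(k^2/\Sigma)=\widetilde\Omega\big((M^2/\Sigma)^{1/3}\big)=\widetilde\Omega\big(N_{\rm eff}^{1/3}\big).\qquad\blacksquare$$
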